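# Short Proofs for Cut Polytopes and Graph Minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a family $F$ of valid inequalities for cut polytopes of complete graphs, Kaparis, Letchford and Mourtos call a graph *$F$-friendly* if its cut polytope is the projection of the relaxation defined by $F$. They proved that these graphs form a minor-closed class when $F$ is closed under collapsing. They also proved that every graph without a $G_{12}$ minor is friendly for the triangle and five-node inequalities. We give short proofs of both theorems. The original proof of the second uses a decomposition theorem of Truemper and two computer calculations. Ours uses none of these, and quotes only the classical description of cut polytopes of $K_5$-minor-free graphs and Brooks' theorem.

**Keywords.** Max-cut, cut polytope, graph minor, short proof.

**AMS subject classification.** 90C27, 90C57, 05C83.

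## 1 Introduction

The *max-cut problem* (MCP) asks for a cut of largest weight in an edge-weighted graph $G$. Equivalently, one maximises a linear function over the *cut polytope* $\mathrm{CUT}(G)$, whose vertices are the incidence vectors of the cuts. The problem is $\mathcal{NP}$-hard, so it is useful to know when a tractable relaxation is exact.

Kaparis, Letchford and Mourtos [13] studied this question through *$F$-friendly* graphs, those on which the relaxation given by a family $F$ of inequalities is exact. Their paper has two theorems. Theorem 1 says that $F$-friendliness passes to minors if $F$ is closed under collapsing. Theorem 2 concerns the family K5 of triangle and five-node inequalities. It says that every graph without a $G_{12}$ minor is K5-friendly, where $G_{12}$ is a certain graph with six nodes and twelve edges.

We reprove both theorems in full, keeping their numbers. The original proof of Theorem 1 is already brief, and our gain is that one substitution treats all minor operations at once.

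The larger gain concerns Theorem 2. Its proof in [13] invokes Truemper's decomposition theorem [14] and treats the exceptional graphs of that theorem one at a time. Most are reduced to $K_6$ minus an edge, which is checked by computer. The Petersen graph is handled through a computer enumeration of the 3614 facets of its cut polytope [8].

We replace both calculations by a direct proof that a graph is K5-friendly whenever four nodes meet all its edges. Only one real parameter has to be chosen, and the parallelogram identity shows that a suitable value exists. A path argument replaces Truemper's theorem, and no list of exceptional graphs is needed.

Subsection 1.1 fixes notation, and Section 2 discusses earlier work. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Section 5 contains closing remarks.

### 1.1 Notation and terminology

Graphs are finite and simple. A graph $H$ is a *minor* of $G$ if $G$ has disjoint non-empty connected node sets $B_w$, $w\in V(H)$, with an edge between $B_w$ and $B_{w'}$ whenever $ww'\in E(H)$. These sets are the *branch sets*. A graph is *4-vertex-coverable* if some set of four nodes meets every edge.

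The graph $G_{12}$ consists of a complete graph on $\{a,b,c,d\}$ and two further adjacent nodes, one joined to $a,b$ and the other to $b,c,d$. Its complement is the disjoint union of an edge and a two-edge path.

To *split* a node of degree four is to replace it by two adjacent nodes, each of which takes over two of its edges. A *split $K_5$* is obtained from $K_5$ by splitting any number of its five nodes, possibly none. To *eliminate* a node of degree three is to make its neighbours pairwise adjacent and then delete it.

We write $e_v$ for a unit vector, $\|b\|_1$ for $\sum_v |b_v|$, and $\mathbb E$ for expectation.

## 2 Literature Review

### 2.1 Graph minors

Truemper [14, Theorem 10.5.21] decomposed $G_{12}$-minor-free graphs into planar graphs and finitely many exceptions. Proposition 3 below is the only structural information that we need. We claim no novelty for it, but we prove it directly. The method of adding a path to a subdivision is classical; see, for example, Barnette and Grünbaum [4].

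We quote one graph-theoretic result, a case of Brooks' theorem [5]:

- **(A)** Every connected cubic graph other than $K_4$ is 3-colourable.

### 2.2 Cut polytopes

We also quote one polyhedral result, due to Barahona and Mahjoub [3] and, in this projected form, to Barahona [2]:

- **(B)** If $G$ has at least three nodes and no $K_5$ minor, then $\mathrm{CUT}(G)$ is the projection of the polytope defined by all triangle inequalities on $V(G)$.

This result is also used in [13]. It covers the case in which no five-node inequality is needed.

Collapsing comes from De Simone, Deza and Laurent [7]. Gluing along cliques of at most three nodes is due to Barahona [1]. Our Lemmas 1 and 2 have counterparts in [13], as does the elimination of nodes of degree three. We prove what we use.

Chimani *et al.* [6] described the cut polytopes of $K_{3,3}$-minor-free graphs. Closest to our Proposition 1 is the computational study of Deza and Dutour Sikirić [9, Subsection 2.5], who report the four orbits of facets of $\mathrm{CUT}(K_{1,1,1,1,m})$. Closest to our Proposition 2 is a description of the cut cones of 3-connected uncontractions of $K_5$. Goddyn, Huynh and Deshpande [11, Section 5] report that it was obtained by computer.

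Expanding a distribution of signs in its moments, and then choosing the unspecified moments, is a familiar technique in work on Fine's theorem [10]. Halliwell and Mawby [12] apply it to five variables.

## 3 F-Friendly Graphs

### 3.1 Definitions

Let $F$ be a family of valid inequalities for cut polytopes of complete graphs, closed under relabelling nodes. (In [13], closure under switching and zero-lifting is also assumed. We need neither.) For a node set $V$, let $P_V(F)$ be the set of vectors $x$, indexed by the pairs in $V$, that satisfy the members of $F$ on $V$. When $|V|\le2$, we take $P_V(F)$ to be the cut polytope itself. We always set $x_{vv}=0$.

A graph $G=(V,E)$ is *$F$-friendly* if the projection of $P_V(F)$ onto $\mathbb R^E$ is $\mathrm{CUT}(G)$. Say that a random vector $z\in\{\pm1\}^V$ *realises $x$ on $G$* if

$$\Pr(z_u\ne z_v)=x_{uv}\qquad(uv\in E).$$

A convex combination of cuts is the mean of a random cut. Hence $G$ is $F$-friendly exactly when every $x\in P_V(F)$ can be realised on $G$.

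To *collapse* a pair $\{i,j\}$ in an inequality on $V$, substitute $x_{ij}=0$ and $x_{jk}=x_{ik}$ for all $k\ne i,j$. The family $F$ is *closed under collapsing* if every inequality obtained in this way from a member of $F$ is valid for $P_{V\setminus\{j\}}(F)$. This covers the three alternatives in [13, Definition 2].

### 3.2 Closure under minors

**Theorem 1** *Let $F$ be closed under collapsing. Then every minor of an $F$-friendly graph is $F$-friendly.*

**Proof.** For a surjection $\varphi:V\to W$, put $x^\varphi_{uv}=x_{\varphi(u)\varphi(v)}$. Then

$$x\in P_W(F)\quad\Longrightarrow\quad x^\varphi\in P_V(F).\tag{1}$$

Indeed, when $\varphi$ merges just one pair this restates the hypothesis, and the general case follows by composition.

Let $H$ be a minor of an $F$-friendly graph $G$, and let $x\in P_{V(H)}(F)$. Let $\varphi:V(G)\to V(H)$ send each branch set $B_w$ to $w$, and the remaining nodes anywhere. By (1), some $z$ realises $x^\varphi$ on $G$. Since $x^\varphi$ vanishes inside the connected set $B_w$, the vector $z$ is almost surely constant there. These constants realise $x$ on $H$. □

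If one can optimise over $P_V(F)$ in polynomial time, then one can solve the MCP in polynomial time on this minor-closed class. To obtain a cut as well as its weight, scale the weights to integers and replace the $k$th weight $w_k$ by $2^{|E|}w_k+2^{k-1}$. The optimal cut becomes unique, and every optimal point of the relaxation projects onto it.

## 4 K5-Friendly Graphs

Given $x$, define

$$c_{uv}=1-2x_{uv},\qquad Q(b)=\sum_{u,v\in V}c_{uv}b_ub_v .$$

Thus $c_{vv}=1$, and $z$ realises $x$ on $G$ exactly when $\mathbb E[z_uz_v]=c_{uv}$ on every edge. The family K5 consists of the inequalities

$$Q(b)\ge1\tag{2}$$

for $b\in\{0,\pm1\}^V$ with three or five non-zero entries. Three non-zero entries give the triangle inequalities. This agrees with the definition in [13], because $4\sum_{u<v}b_ub_vx_{uv}=(\sum_v b_v)^2-Q(b)$.

In this section, "friendly" means K5-friendly. By (B), graphs without a $K_5$ minor are friendly.

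### 4.1 Two standard lemmas

**Lemma 1** *K5 is closed under collapsing. Moreover, every $x\in P_V(\mathrm{K5})$ satisfies (2) for all integer vectors $b$ with $\|b\|_1\in\{1,3,5\}$.*

**Proof.** Collapsing adds two entries of $b$. Up to order, signs and zero entries, the new vectors are $(1)$, $(2,1)$ and $(2,1,1,1)$. The first gives a vacuous inequality. The others follow from triangle inequalities, by the identities

$$Q(2e_1+e_2)=Q(e_1+e_2+e_3)+Q(e_1+e_2-e_3)-1,$$

$$Q(2e_1+e_2+e_3+e_4)=\sum_{2\le i<j\le4}Q(e_1+e_i+e_j)-2,$$

which remain true when any $e_i$ is negated. The vectors of type $(2,1)$ give the bounds $0\le x_{uv}\le1$, which hold by convention if only two nodes remain.

For the second assertion, an integer vector of norm three or five arises by repeated collapsing from a $\{0,\pm1\}$-vector of the same norm. Now apply (1). □

By Theorem 1, minors of friendly graphs are therefore friendly.

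**Lemma 2** *If the common nodes of two friendly graphs form a clique of size at most three in both, then their union is friendly. In particular, if eliminating a node of degree three from $G$ gives a friendly graph, then $G$ is friendly.*

**Proof.** Realise the restrictions of $x$ on the two graphs. Multiply each realisation by an independent fair sign, so that its odd moments vanish. The distribution on the common clique is then determined by the pair moments $c_{uv}$, so it is the same on both sides. Draw the signs on the clique first, and complete each side by its conditional distribution.

For the second assertion, $G$ is a subgraph of the union of the reduced graph and a $K_4$, glued along a triangle. □

### 4.2 Two families of friendly graphs

The next proposition is the main step.

**Proposition 1** *Every 4-vertex-coverable graph is K5-friendly.*

**Proof.** Let $S=\{1,2,3,4\}$ meet every edge, and let $x\in P_V(\mathrm{K5})$. We construct random signs on $S$ and then attach the other nodes separately.

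*Step 1: choosing a fourth moment.* Regard $Y=\{\pm1\}^S$ as a subset of $\mathbb Z^V$ by appending zeros. Put

$$D=Y\cup\{y-2e_a:\ y\in Y,\ a\in V\setminus S\},\qquad \varepsilon(b)=(-1)^{\frac12\sum_v b_v}\quad(b\in D).$$

Then $\varepsilon(y)=y_1y_2y_3y_4$ and $\varepsilon(y-2e_a)=-\varepsilon(y)$. We claim that some real $t$ satisfies

$$Q(b)+2t\,\varepsilon(b)\ge2\qquad(b\in D).\tag{3}$$

These lower and upper bounds on $t$ are compatible if $Q(b)+Q(b')\ge4$ whenever $\varepsilon(b)\ne\varepsilon(b')$. For such a pair, the vectors $(b\pm b')/2$ are integral, have odd coordinate sum, and have norm at most six. Their norms therefore lie in $\{1,3,5\}$, and Lemma 1 gives

$$Q(b)+Q(b')=2Q\Big(\frac{b+b'}2\Big)+2Q\Big(\frac{b-b'}2\Big)\ge4 .$$

*Step 2: the signs on $S$.* For $y\in Y$, let

$$p(y)=\frac{Q(y)+2t\,\varepsilon(y)-2}{32}
=\frac1{16}\Big(1+\sum_{1\le i<j\le4}c_{ij}y_iy_j+t\,y_1y_2y_3y_4\Big).$$

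These numbers are non-negative by (3), and they sum to one. A random $z\in Y$ with distribution $p$ has $\mathbb E[z_iz_j]=c_{ij}$ and $\mathbb E[\varepsilon(z)]=t$.

*Step 3: attaching a node.* Fix $a\notin S$ and put $m=(c_{a1},\dots,c_{a4})$. We seek $f:Y\to[-1,1]$ with $\mathbb E[f(z)z]=m$. Given such an $f$, draw a sign $z_a$ with conditional mean $f(z)$. Then $\mathbb E[z_az_i]=c_{ai}$ for $i\in S$. Doing this for every $a$ realises $x$, since $V\setminus S$ spans no edge.

As $f$ varies, the vectors $\mathbb E[f(z)z]$ form a compact convex set with support function $r\mapsto\mathbb E|r\cdot z|$. So it suffices to prove

$$r\cdot m\le\mathbb E|r\cdot z|\qquad(r\in\mathbb R^4).\tag{4}$$

The hyperplanes $y^\perp$, $y\in Y$, divide $\mathbb R^4$ into pointed cones, and both sides of (4) are linear on each cone. We may thus assume that $r$ spans an extreme ray, and so is orthogonal to three linearly independent members of $Y$.

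Two of these three have the same value of $\varepsilon$, and hence differ in exactly two places. Up to permuting and negating coordinates, they are $(1,1,1,1)$ and $(1,1,-1,-1)$, so that $r=(\alpha,-\alpha,\beta,-\beta)$. The third gives $\alpha(y_1-y_2)+\beta(y_3-y_4)=0$, where by independence the two differences are not both zero. Hence $\alpha=0$, $\beta=0$ or $|\alpha|=|\beta|$. After positive scaling, $r$ is a $\{0,\pm1\}$-vector with two or four non-zero entries.

With two non-zero entries, $2|r\cdot z|=(r\cdot z)^2$. A triangle inequality then gives

$$2\big(\mathbb E|r\cdot z|-r\cdot m\big)=Q(r)-2\,r\cdot m=Q(r-e_a)-1\ge0 .$$

With four, $4|r\cdot z|=(r\cdot z)^2+2-2\varepsilon(r)\varepsilon(z)$. Indeed, $|r\cdot z|=2$ if $\varepsilon(r)\ne\varepsilon(z)$, and $|r\cdot z|\in\{0,4\}$ otherwise. So (3), applied to $b=r-2e_a$, gives

$$4\big(\mathbb E|r\cdot z|-r\cdot m\big)=Q(r)+2-2t\,\varepsilon(r)-4\,r\cdot m=Q(b)+2t\,\varepsilon(b)-2\ge0 .$$

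This proves (4). □

**Proposition 2** *Every connected cubic graph on ten nodes is K5-friendly. Consequently, so is every split $K_5$.*

**Proof.** Let $G$ be such a cubic graph. By (A), it has an independent set $I$ of four nodes. By Lemma 2 and Proposition 1, it is enough to reach a 4-vertex-coverable graph by eliminations. Note that eliminating a node does not change the degrees of its non-neighbours.

If $G-I$ has maximum degree at most one, eliminate one end of each of its edges. Every edge of the resulting graph meets $I$.

Otherwise, some node $v\notin I$ has at most one neighbour in $I$. Eliminate the four nodes of $I$. Six nodes remain, and $v$ has degree at most four. So two of the six are non-adjacent, and the other four meet every edge.

Finally, splitting the remaining nodes of degree four shows that every split $K_5$ is a minor of a connected cubic graph on ten nodes. □

### 4.3 Graphs with no $G_{12}$ minor

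**Proposition 3** *A 3-connected graph $G$ with a $K_5$ minor and no $G_{12}$ minor is a split $K_5$.*

**Proof.** Take the branch sets of a $K_5$ minor. Keep one edge between each pair, and inside each branch set keep a minimal tree joining the ends of its four kept edges. The result is a subdivision of a split $K_5$.

Let $H\subseteq G$ be any such subdivision. It consists of five disjoint paths $T_1,\dots,T_5$ and ten *links* $L_{ij}$, where $L_{ij}$ is a path from an end of $T_i$ to an end of $T_j$. Either $T_i$ is a single node, or each of its ends lies on two links. Call these fifteen paths *segments*.

*Claim. If a path $R$ in $G$ has distinct ends $u,v$ in $H$ and no inner node in $H$, then some segment contains both $u$ and $v$.*

Suppose not. Up to renumbering and exchanging $u$ and $v$, one of the following holds:

1. $u$ is an inner node of $L_{12}$, and $v\notin T_1\cup L_{12}\cup T_2$;
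2. $u\in T_1\setminus L_{12}$, and $v\in(L_{12}\cup T_2)\setminus T_1$.

Indeed, if one end is an inner node of $L_{12}$, then the other is off $L_{12}$. We have case 2 if that other end lies in $T_1\cup T_2$, and case 1 otherwise. If neither end is an inner node of a link, they lie in different paths, say $T_1$ and $T_2$. They are not both on $L_{12}$, which gives case 2.

In both cases we contract each of $T_2,\dots,T_5$ to a node, and the links between them to edges, obtaining a $K_4$. We also shorten $R$ to an edge.

In case 1, we may assume that $v$ lies in $T_3$ or inside a link ending in $T_3$, and we absorb it into $T_3$ along that link. Contract $T_1$ to a node, $L_{12}$ to the path $T_1,u,T_2$, and the remaining links to edges. Now $u$ and $T_1$ are adjacent, $u$ is joined to $T_2,T_3$, and $T_1$ is joined to $T_3,T_4,T_5$. This is $G_{12}$.

In case 2, let $w$ be the end of $T_1$ on $L_{12}$. Since $u\ne w$, the node $w$ lies on exactly one other link, say $L_{13}$. Absorb $L_{12}-w$ into $T_2$, contract $T_1-w$ onto $u$, and contract the remaining links to edges. Now $w$ and $u$ are adjacent, $w$ is joined to $T_2,T_3$, and $u$ is joined to $T_2,T_4,T_5$. This is again $G_{12}$, and the claim follows.

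An inner node of a segment lies on no other segment. By the claim, the two ends of the segment separate its inner nodes from the rest of $H$ in $G$. As $G$ is 3-connected, no segment has an inner node. This holds for every choice of $H$.

Suppose that $G-V(H)$ has a component. It has at least two neighbours in $H$, and by the claim these are the ends of a segment. Rerouting that segment through the component gives a choice of $H$ with an inner node on a segment, which is impossible. Hence $V(G)=V(H)$. Applying the claim to single edges gives $G=H$, a split $K_5$. □

**Theorem 2** *Every $G_{12}$-minor-free graph is K5-friendly.*

**Proof.** We use induction on the number of nodes. By (B), we may assume that $G$ has a $K_5$ minor. If $G$ is 3-connected, apply Propositions 3 and 2.

Otherwise, take a smallest separating set $X$, so that $|X|\le2$. Write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are induced subgraphs with fewer nodes than $G$ and with common node set $X$. If $|X|=2$, add the edge on $X$ to both when it is missing. The resulting graphs are minors of $G$, because by minimality each component of $G-X$ has a neighbour at each node of $X$. They are friendly by induction. By Lemma 2 their union is friendly, and hence so is its subgraph $G$. □

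Since K5 has $O(|V|^5)$ members on $V$, one linear program of polynomial size solves the MCP on $G_{12}$-minor-free graphs.

## 5 Further Work

Proposition 1 holds for any number of nodes. It therefore also replaces the computation behind [13, Lemma 4], which treats 4-connected 4-vertex-coverable graphs with at most eight nodes.

It is conjectured in [13] that the excluded minors for K5-friendliness are exactly $K_6$, the squared circuit $C_7^2$ and the double wheel $DW_5$. We do not settle this. Our argument chooses a fourth moment for one set of four nodes. It cannot extend to arbitrary gluings along such sets, since $C_7^2$ has treewidth four and is not K5-friendly [13]. A natural next question is when fourth moments can be chosen consistently on several overlapping sets.
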